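# A Short Completeness Proof for the Logic of Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the soundness and completeness theorem for Halpern and Pucella's logic of evidence, with finitely many hypotheses and observations and arbitrary quantification over the reals. The proof treats probability and evidence terms as unknown numbers, and shows that finitely many axioms force those numbers to come from a model. It needs no normal forms, no encoding of models, and no formal derivations of laws of probability. The system printed in 2003 is incomplete if read literally, so we prove the theorem with two axioms repaired, and we show that both repairs are necessary. We take the arithmetic axiom to cover the coefficients of the language. Where Dempster's Rule is undefined, we either leave the posterior arbitrary or exclude that case by one further axiom.

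## 1 Introduction

Suppose that a coin, known to be fair or double-headed, is tossed once and lands heads. This observation gives weight 2/3 to the hypothesis that the coin is double-headed. If that hypothesis had prior probability 1/3, its posterior probability is 1/2. How would we check the last step formally? We would write down a few axioms saying that priors sum to 1, that weights sum to 1, and that the posterior is obtained by combining them. After that we could forget what the terms mean, since the rest is arithmetic. The point of this paper is that this description applies to every valid formula, and is already almost a completeness proof.

Halpern and Pucella [2003] (HP from now on) introduced a logic for such reasoning, building on the probability logic of Fagin, Halpern, and Megiddo [1990]. Their main result, Theorem 4.1, is that a system **AX** is sound and complete. The conference paper omits the proof. The closest earlier work, and the simplest proof we know of, is in the appendix of the journal version [Halpern and Pucella 2006], which restricts the language to integer coefficients. That proof has four stages.[^1]

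1. Each hypothesis formula is shown to be provably equivalent to a disjunction of hypotheses.
2. An induction gives derivations expressing each probability term as a sum over hypotheses.
3. Worlds are encoded by real variables, with 0–1 variables for the propositions. Auxiliary formulas describe the legal codes, and the given formula is translated into a statement about codes.
4. An arithmetical refutation of the translation is converted into a refutation of the given formula in **AX**.

We let the axioms themselves describe the worlds, which removes the encoding in stage 3. Stages 1, 2, and 4 are there to connect the encoding with the proof system, so they disappear with it. What remains is a case split on propositions and the construction of one world.

Several ingredients are not new. Reducing probabilistic reasoning to real closed fields is the method of Fagin, Halpern, and Megiddo. Sernadas, Rasga, and Sernadas [2016] use a separate real unknown for the probability of each formula in axiomatizing a quantifier-free logic. The case split is the expansion of Boole [1854]. The way we recover likelihoods from weights is that of Halpern and Pucella [2006, Theorem 2.4], and we include the computation. Our only outside result is Tarski's theorem on real closed fields. As in the earlier proof, it serves to identify the formulas admitted by the arithmetic axiom with those true of the reals.

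Sections 2 and 3 recall weights of evidence and the logic. Section 4 gives the axioms and the proof. Section 5, on which the proof does not depend, shows why the printed axioms have to be repaired.

[^1]: This outline of the appendix is from memory. No proof below relies on it.

## 2 Weights of evidence

Fix a finite nonempty set $\Phi_h$ of hypotheses and a finite nonempty set $\Phi_o=\{ob_1,\dots,ob_n\}$ of observations. An *evidence space* $\mathcal E$ consists of a probability measure $\mu_h$ on $\Phi_o$ for each $h\in\Phi_h$, such that $\sum_h\mu_h(ob)>0$ for every $ob$. Following Shafer [1982] and Halpern and Fagin [1992], define the *weight* of $ob$ for $h$ by

$$w_{\mathcal E}(ob,h)=\frac{\mu_h(ob)}{\sum_{h'}\mu_{h'}(ob)}. \tag{1}$$

Summing over sets of hypotheses makes $w_{\mathcal E}(ob,\cdot)$ a probability measure on $\Phi_h$.

Let $\mu$ be a prior on $\Phi_h$. A probability measure $\nu$ on $\Phi_h$ is a *posterior* for $\mu$ and $ob$ if, for every $h$,

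$$\mu(h)\,w_{\mathcal E}(ob,h)=\nu(h)\,d,\qquad\text{where } d=\sum_{h'}\mu(h')\,w_{\mathcal E}(ob,h'). \tag{2}$$

When $d>0$, this is Dempster's Rule of Combination, and it determines $\nu$. When $d=0$, the rule is undefined, and every probability measure satisfies (2).

## 3 Reasoning about evidence

*Hypothesis formulas* $\rho,\sigma,\dots$ are built from $\Phi_h$ with $\neg$ and $\wedge$; *true* is a fixed tautology among them. Each denotes a set $[\![\rho]\!]\subseteq\Phi_h$, where $[\![h]\!]=\{h\}$, negation is complement, and conjunction is intersection. Every subset of $\Phi_h$ is denoted by some formula.

The *basic terms* are $\Pr^0(\rho)$, $\Pr(\rho)$, and $\mathrm{we}(ob,\rho)$. We call $\rho$ the *argument* of these terms. Fix a subring $K$ of $\mathbb R$ containing 1. The conference paper has $K=\mathbb R$, and the journal version has $K=\mathbb Z$. The atomic formulas of $\mathcal L^{fo\text{-}ev}$ are the primitive propositions in $\Phi_h\cup\Phi_o$ and the inequalities $t\ge\alpha$, where $\alpha\in K$ and $t$ is a polynomial over $K$ in basic terms and variables. Formulas are built from these with $\neg$, $\wedge$, and $\forall x$. Other connectives, $\exists$, and other comparisons between polynomials are abbreviations.

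An *evidential structure* consists of an evidence space $\mathcal E$ and a set $S\times\mathcal P$ of worlds, where $S\subseteq\Phi_h\times\Phi_o$ and $\mathcal P$ is a set of priors. At a world $(h,ob,\mu)$ with posterior $\nu$, the true primitive propositions are $h$ and $ob$. The terms $\Pr^0(\rho)$, $\Pr(\rho)$, and $\mathrm{we}(ob',\rho)$ have the values

$$\mu([\![\rho]\!]),\qquad \nu([\![\rho]\!]),\qquad w_{\mathcal E}(ob',[\![\rho]\!]).$$

Variables range over $\mathbb R$. A formula is *valid* in a class of structures if it is true at all their worlds under all valuations of the variables.

HP do not say what $\Pr$ means at a world where $d=0$. We let the structure specify an arbitrary posterior at each such world. One may prefer to forbid these worlds, so call a structure *regular* if it has none. On regular structures our semantics is exactly that of HP. We treat both classes together.

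## 4 Axiomatizing evidence

The system **AX** begins with first-order logic and arithmetic.

**Taut.** Every instance of a validity of first-order logic with equality.

**MP.** Modus ponens.

**Ineq.** Every formula obtained by substituting basic terms for some free variables of an arithmetical formula valid in real closed fields.

Here an *arithmetical* formula is one with no primitive propositions or basic terms. So that the coefficients have their intended meaning, the fields are those containing $K$ as an ordered subring. For $K=\mathbb Z$ this is no restriction, and we have the printed axiom, which has names only for integers.

Tarski [1951] showed that every formula in the language of ordered rings is equivalent, over all real closed fields, to a quantifier-free formula. Hence all real closed fields containing $K$ satisfy the same sentences with coefficients in $K$. We may therefore read "valid in real closed fields" as "true in $\mathbb R$ under every valuation".

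We call the remaining axioms *special*. The first four concern the primitive propositions.

**H1.** $\bigvee_{h\in\Phi_h}h$.

**H2.** $h\Rightarrow\neg h'$, for distinct hypotheses $h,h'$.

**O1.** $\bigvee_{ob\in\Phi_o}ob$.

**O2.** $ob\Rightarrow\neg ob'$, for distinct observations $ob,ob'$.

In the next four, $F$ ranges over the operators $\Pr^0$, $\Pr$, and $\mathrm{we}(ob_i,\cdot)$. They collect HP's **Pr1–4**, **Po1–4**, and **E1–4**.

**F1.** $F(\mathit{true})=1$.

**F2.** $F(\rho)\ge0$.

**F3.** $F(\rho\wedge\sigma)+F(\rho\wedge\neg\sigma)=F(\rho)$.

**F4.** $F(\rho)=F(\sigma)$, whenever $[\![\rho]\!]=[\![\sigma]\!]$.

For the last two, write $D(ob)$ for the term $\sum_{h}\Pr^0(h)\,\mathrm{we}(ob,h)$.

**E5.** $ob\Rightarrow\big(\Pr^0(h)\,\mathrm{we}(ob,h)=\Pr(h)\,D(ob)\big)$.

**E6.** $\exists x_1\dots\exists x_n\big(\bigwedge_i x_i>0\ \wedge\ \bigwedge_h\sum_i x_i\,\mathrm{we}(ob_i,h)=1\big)$.

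The two repairs are in **F4** and **E6**. The printed side condition of **F4** asks that $\rho\Leftrightarrow\sigma$ be a propositional tautology. Ours amounts to asking that it follow propositionally from **H1** and **H2**. The printed **E6** has $x_i\ge0$. The strict inequality already appears in the journal version's characterization of weight functions.

For regular structures we use one more special axiom, which is not part of **AX**.

**E7.** $ob\Rightarrow D(ob)>0$.

**Theorem 4.1:** *Let $\Phi_h$ and $\Phi_o$ be finite and nonempty, and let $K$ be any coefficient ring as in Section 3. The system **AX**, as stated above, is sound and complete for $\mathcal L^{fo\text{-}ev}$ with respect to evidential structures (with arbitrary posteriors where $d=0$). The system **AX** + **E7** is sound and complete with respect to regular evidential structures.*

The proof uses one auxiliary notion. An *assignment* $I$ gives a truth value to each primitive proposition, and a real number to each basic term and each variable. There are no constraints on these values. In particular, a basic term is treated as a single symbol, and propositions written inside it do not count as occurring in a formula. Formulas are evaluated under $I$ in the ordinary way, with quantifiers ranging over $\mathbb R$.

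**Lemma 4.2:** *A formula $\chi$ that is true under every assignment is provable from **Taut**, **Ineq**, and **MP**.*

**Proof:** We use induction on the number of primitive propositions occurring in $\chi$. If there are none, replace the distinct basic terms of $\chi$ by distinct fresh variables. The result is true in $\mathbb R$ under every valuation, so $\chi$ is an instance of **Ineq**.

Otherwise, let $p$ occur in $\chi$, and let $\top$ be $(0\ge0)\vee\neg(0\ge0)$. Form $\chi^+$ and $\chi^-$ by replacing $p$ with $\top$ and $\neg\top$, respectively. Evaluating these formulas amounts to evaluating $\chi$ after resetting the truth value of $p$. Thus both are true under every assignment, and both are provable by induction. In any first-order structure, $p$ is true or false independently of the variables, so $\chi$ is equivalent there to $\chi^+$ or to $\chi^-$. Hence $\chi^+\Rightarrow(\chi^-\Rightarrow\chi)$ is an instance of **Taut**. Apply **MP** twice. ∎

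**Proof of Theorem 4.1:** For soundness, **Taut** and **Ineq** hold under every assignment, and **MP** preserves truth. Axioms **H1–2** and **O1–2** hold by the definition of a world. Axioms **F1–4** hold because each operator is interpreted by a probability measure on $\Phi_h$. Axiom **E5** is (2), **E6** is witnessed by $x_i=\sum_h\mu_h(ob_i)$, and **E7** holds in regular structures by definition.

For completeness, let $\varphi$ be valid in the class in question. Choose a finite set $R$ of hypothesis formulas that contains *true*, each hypothesis, each argument of a basic term of $\varphi$, and a formula denoting each subset of $\Phi_h$. Let

$$R'=R\cup\{\rho\wedge\sigma,\ \rho\wedge\neg\sigma:\rho,\sigma\in R\}.$$

Let $\gamma$ be the conjunction of those instances of the special axioms in which every basic term has its argument in $R'$. (We include **E7** only in the regular case.) There are finitely many such instances, so $\gamma$ is provable. By Lemma 4.2 and **MP**, it suffices to show that $\gamma\Rightarrow\varphi$ is true under every assignment. So let $I$ satisfy $\gamma$.

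Fix an operator $F$. By **F4**, the value $I(F(\rho))$, for $\rho\in R'$, depends only on $[\![\rho]\!]$. Call it $m_F([\![\rho]\!])$. Since every subset of $\Phi_h$ is denoted by a member of $R$, axioms **F1–3** give, for all $A,B\subseteq\Phi_h$,

$$m_F(\Phi_h)=1,\qquad m_F(A)\ge0,\qquad m_F(A\cap B)+m_F(A\setminus B)=m_F(A).$$

That is, $m_F$ is a probability measure. Write $\mu$, $\nu$, and $f_i$ for the measures obtained from $\Pr^0$, $\Pr$, and $\mathrm{we}(ob_i,\cdot)$.

Take witnesses $x_1,\dots,x_n>0$ for **E6** under $I$, and put

$$\mu_h(ob_i)=x_i\,f_i(h).$$

These numbers are nonnegative. For fixed $h$ they sum to 1, by **E6**, and for fixed $i$ they sum to $x_i>0$. So they form an evidence space $\mathcal E$, and (1) gives $w_{\mathcal E}(ob_i,\cdot)=f_i$.

By **H1–2** and **O1–2**, $I$ makes exactly one hypothesis $h^*$ and one observation $ob^*$ true. By **E5**, $\nu$ is a posterior for $\mu$ and $ob^*$. We thus have an evidential structure with evidence space $\mathcal E$, the single world $(h^*,ob^*,\mu)$, and posterior $\nu$. It is regular if $\gamma$ includes **E7**. Since $\varphi$ is valid, it is true at this world under the values that $I$ gives the variables. The world agrees with $I$ on all primitive propositions and all basic terms of $\varphi$. Therefore $I$ satisfies $\varphi$. ∎

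## 5 Justifying the repairs

Could the theorem have been proved for the axioms exactly as printed? Assignments also show that it could not.

**Proposition 5.1:** *Let $\Phi_h=\{h_1,h_2\}$ and $\Phi_o=\{ob_1,ob_2\}$. Both completeness claims of Theorem 4.1 fail if (a) **E6** is weakened to have $x_i\ge0$, or (b) **F4** is restricted to the case where $\rho\Leftrightarrow\sigma$ is a propositional tautology. Moreover, (c) **AX** without **E7** is incomplete for regular structures.*

**Proof:** An assignment that satisfies the special axioms of a system satisfies all its theorems. So for (a) and (b) it suffices to give such an assignment that falsifies a valid formula. In both cases, let $h_1$ and $ob_1$ be the only true primitive propositions.

For (a), the formula

$$\mathrm{we}(ob_1,h_1)=\mathrm{we}(ob_1,h_2)\ \Rightarrow\ \mathrm{we}(ob_2,h_1)=\mathrm{we}(ob_2,h_2)$$

is valid, since two probability measures on $\Phi_o$ that agree at $ob_1$ also agree at $ob_2$. Interpret $\Pr^0$, $\Pr$, and $\mathrm{we}(ob_1,\cdot)$ by the uniform measure on $\Phi_h$, and $\mathrm{we}(ob_2,\cdot)$ by the point mass at $h_1$. This falsifies the formula and satisfies **F1–4**. Since $D(ob_1)$ has value $1/2$, it satisfies **E5** and **E7**. The weakened **E6** holds with $(x_1,x_2)=(2,0)$.

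For (b), the formula $\Pr^0(h_1\wedge h_2)=0$ is valid. Consider the two propositional truth assignments in which $h_1$ and $h_2$ are both true or both false. Give every basic term with argument $\rho$ the fraction of these two that satisfy $\rho$. Then **F1–3** and the restricted **F4** hold. Every basic term with argument $h_1$ or $h_2$ has value $1/2$, so **E5** and **E7** hold, and **E6** holds with $(x_1,x_2)=(1,1)$. But $\Pr^0(h_1\wedge h_2)$ has value $1/2$.

For (c), take $\mu_{h_1}(ob_1)=\mu_{h_2}(ob_2)=1$ and a world with observation $ob_2$ whose prior is concentrated on $h_1$. There $d=0$, so an instance of **E7** fails. By soundness, **AX** does not prove this instance, although it is valid in regular structures. ∎

The valid formulas in (a) and (b) have integer coefficients and do not mention posteriors, and both assignments satisfy all the printed axioms. Thus the literal 2003 system is incomplete whatever is decided about real coefficients or about the case $d=0$.

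## 6 Conclusion

Every valid formula follows, by case splits and arithmetic alone, from a finite list of special axioms that can be read off from its basic terms. The proof never examines the quantifiers or the coefficients of the formula, which is why integer and real coefficients are handled alike.

The proof also introduces no quantifiers beyond those of **E6**. Replace **E6** by a quantifier-free equivalent in the terms $\mathrm{we}(ob_i,h)$, as Tarski's theorem permits. If $\varphi$ has no variables, then neither does $\gamma\Rightarrow\varphi$, and every use of **Taut** above is propositional. So the same argument axiomatizes the variable-free fragment, provided that products of basic terms are allowed. (Ognjanović et al. [2012] give a strongly complete system for a related temporal logic of evidence.) This observation does not cover the linear fragment, and it does not supply the simpler characterization of weight functions that HP ask about.
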